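# A direct proof of convergence of stochastic search on a compact space

Claude

*Autonomous unpublished manuscript*

We give a short proof of Ombach's theorem that a stochastic search on a compact metric space converges in probability to the set of global minimizers of a continuous function. The assumptions are his: the step is almost surely continuous at each point, preserves that set, and strictly lowers the expected value of the function outside it.

*Keywords:* Global optimization; Stochastic search; Lyapunov function; Expected decrease

This note concerns the convergence criterion of Ombach [3, Theorem 1] for algorithms of the form $X_{t+1}=T(X_t,\mathbf Y_t)$. The proof in [3] applies the Lyapunov stability theorem to the Foias operator on the compact space of probability measures, and returns to the variables $X_t$ through weak convergence. That approach was later extended to time-dependent schemes, which we do not consider, see Refs. [4,6,7,8]. The simplest other route known to us is Kushner's method of stochastic Lyapunov functions [1, Chapter 8], see also [5], which passes through almost sure convergence. We keep the basic identity of that method and obtain the theorem from it by one pointwise inequality. The theorem is stated in Section 1 and proved in Section 2, using only dominated convergence, Fubini's theorem and elementary properties of compact sets. Section 3 says what is borrowed and what is saved, and Section 4 treats the deterministic case.

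**1.** Let $A$ be a metric space and let $f:A\to\mathbb R$ be continuous, with minimum value $0$. Write
$$A^*=\{x\in A: f(x)=0\}.$$
Let $\nu$ be a probability measure on a measurable space $B$, and let $T:A\times B\to A$ be measurable with respect to the product $\sigma$-algebra. Take independent random variables $X_0,\mathbf Y_0,\mathbf Y_1,\dots$, where $X_0$ has an arbitrary distribution on $A$ and each $\mathbf Y_t$ has distribution $\nu$. The search is the sequence
$$X_{t+1}=T(X_t,\mathbf Y_t),\qquad t=0,1,2,\dots \tag{1}$$

**Theorem 1** (Ombach [3]). *Suppose that $A$ is compact and that the following hold.*

(**A**) *Whenever $x_n\to x_0$ in $A$, we have $T(x_n,\mathbf y)\to T(x_0,\mathbf y)$ for $\nu$-almost every $\mathbf y$.*

(**B**) *$T(A^*\times B)\subset A^*$.*

(**C**) *$\int_B f(T(x,\mathbf y))\,\nu(\mathrm d\mathbf y)<f(x)$ whenever $x\notin A^*$.*

*Then for each $\varepsilon>0$,*
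$$\lim_{t\to\infty}\operatorname{Prob}(\operatorname{dist}(X_t,A^*)<\varepsilon)=1. \tag{2}$$

The non-compact version given in [3] follows, as it does there, by restriction.

**Corollary 1.** *In Theorem 1, compactness of $A$ may be replaced by the following two conditions.*

(**D**) *$f(T(x,\mathbf y))\le f(x)$ on $A\times B$.*

(**E**) *For some $r>0$, the set $A_r=\{x\in A:f(x)\le r\}$ is compact and contains $X_0$ almost surely.*

Indeed, $A_r$ contains $A^*$, and (**D**) shows that $T$ maps $A_r\times B$ into $A_r$. So Theorem 1 applies with $A_r$ in place of $A$.

**2.** *Proof of Theorem 1.* Consider the expected decrease of $f$ in one step from $x$:
$$g(x)=f(x)-\int_B f(T(x,\mathbf y))\,\nu(\mathrm d\mathbf y).$$
Since $f$ is continuous and bounded, (**A**) and dominated convergence show that $g$ is continuous. It is zero on $A^*$ by (**B**) and positive elsewhere by (**C**). The set $K=\{x\in A:\operatorname{dist}(x,A^*)\ge\varepsilon\}$ is compact and disjoint from $A^*$. Hence, writing $I_K$ for its indicator function, there is $\delta>0$ with
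$$\delta I_K\le g\quad\text{on } A. \tag{3}$$

Put $a_t=\mathbb E f(X_t)$. The variable $X_t$ is a function of $X_0,\mathbf Y_0,\dots,\mathbf Y_{t-1}$, so it is independent of $\mathbf Y_t$. By (1) and Fubini's theorem,
$$a_{t+1}=\mathbb E\int_B f(T(X_t,\mathbf y))\,\nu(\mathrm d\mathbf y)=a_t-\mathbb E g(X_t). \tag{4}$$
Together, (3) and (4) give
$$0\le\delta\operatorname{Prob}(X_t\in K)\le a_t-a_{t+1}. \tag{5}$$
Thus the nonnegative sequence $a_t$ is nonincreasing, and so it converges. The right side of (5) therefore tends to $0$, which proves (2). □

**3.** We compare this argument with the two earlier routes.

The quantity $a_t$ is the Lyapunov function of [3], evaluated at the distribution of $X_t$. The dominated convergence step also appears there, in Proposition 1. The proof in [3] then needs the weak topology on the space of measures, compactness of that space, continuity of the Foias operator, $\omega$-limit sets, the Lyapunov theorem, and the description of weak convergence by sets with null boundary. None of these is needed above. The reason is that compactness is used on $A$ itself, in (3), before we integrate against the distribution of $X_t$.

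The use of the expected decrease $g$ and of identity (4) is classical. It underlies Kushner's convergence theorem [1, Chapter 8] and the Comparison Theorem of Meyn and Tweedie [2, Chapter 14]. A recent account of Kushner's argument, in $\mathbb R^n$, is given by Qin, Cao and Anderson [5, Theorem 1 and Corollary 3]. It begins with a maximal inequality and a stopped process, which can be omitted on a compact space. What then remains, once the properties of $g$ and identity (4) are established, is to:

1. sum (4) to get $\sum_t\mathbb E g(X_t)<\infty$;
2. deduce by a lemma of Borel–Cantelli type that $g(X_t)\to0$ almost surely;
3. show, path by path, that $\operatorname{dist}(X_t,A^*)\to0$;
4. pass from almost sure convergence to (2).

In Section 2 these four steps are replaced by (3) and the convergence of a monotone sequence of numbers. Only the distributions of two consecutive iterates enter, and no sample path is examined. This saving is modest compared with the saving over [3]. Bounding a drift from below on a compact set is itself a standard device, so our proof is a shortening of the classical argument and not a new method.

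The stronger conclusion of the classical route is not lost, since it can be read off from (5) afterwards.

**Corollary 2.** *Under the assumptions of Theorem 1, for each $\varepsilon>0$ there is $\delta>0$, independent of the distribution of $X_0$, such that*
$$\sum_{t=0}^\infty\operatorname{Prob}(\operatorname{dist}(X_t,A^*)\ge\varepsilon)\le\frac{\mathbb E f(X_0)}{\delta}. \tag{6}$$
*In particular, $\operatorname{dist}(X_t,A^*)\to0$ almost surely.*

*Proof.* The number $\delta$ in (3) was chosen without reference to $X_0$, and summing (5) gives (6). The left side of (6) is the expected number of times $t$ with $\operatorname{dist}(X_t,A^*)\ge\varepsilon$, so almost surely there are only finitely many such times. Apply this with $\varepsilon=1,\frac12,\frac13,\dots$ □

**4.** Finally, let $B$ be a single point and let $X_0$ be constant. Theorem 1 then becomes the following form of the Lyapunov theorem.

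**Corollary 3.** *Let $S$ be a continuous map of a compact metric space $A$ into itself, and let $f:A\to[0,\infty)$ be continuous with nonempty zero set $A^*$. If $S(A^*)\subset A^*$ and $f(S(x))<f(x)$ for all $x\notin A^*$, then $\operatorname{dist}(S^t(x),A^*)\to0$ for every $x\in A$.*

*Proof.* Take $T(x,\mathbf y)=S(x)$ and $X_0=x$. Conditions (**A**)–(**C**) hold, and each probability in (2) is $0$ or $1$. Hence $\operatorname{dist}(S^t(x),A^*)<\varepsilon$ for all large $t$. □

This is the result quoted without proof in [3, Theorem 2] and applied there to the space of measures. Here it is a consequence of Theorem 1 rather than an ingredient.

The deterministic case also shows that none of the four assumptions behind (3) can simply be deleted. In each example below $f(x)=x$, exactly one assumption fails, and so does (2).

- *Without* (**A**): take $A=[0,1]$ and $X_0=1$, with $S(x)=x/2$ for $x\le1/2$ and $S(x)=x/2+1/4$ for $x>1/2$. The orbit tends to $1/2$.
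- *Without* (**B**): take $A=\{0,1\}$, $X_0=1$ and $S(x)=1-x$. The orbit alternates between $1$ and $0$.
- *Without* (**C**): take $A=\{0,1\}$, $X_0=1$ and $S(x)=x$. The orbit stays at $1$.
- *Without compactness:* take $A=\{0\}\cup(1,2]$ and $X_0=2$, with $S(0)=0$ and $S(x)=(1+x)/2$ for $x>1$. The orbit stays above $1$.

## References

[1] Kushner, H., 1971, *Introduction to Stochastic Control* (New York: Holt, Rinehart and Winston).

[2] Meyn, S. and Tweedie, R., 1993, *Markov Chains and Stochastic Stability* (London: Springer-Verlag).

[3] Ombach, J., 2007, A proof of convergence of general stochastic search for global minimum. *Journal of Difference Equations and Applications*, **13**, 795–802.

[4] Ombach, J. and Tarłowski, D., 2012, Nonautonomous stochastic search in global optimization. *Journal of Nonlinear Science*, **22**, 169–185.

[5] Qin, Y., Cao, M. and Anderson, B.D.O., 2019, Lyapunov criterion for stochastic systems and its applications in distributed computation. arXiv:1902.04332.

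[6] Radwański, M., 2007, Convergence of nonautonomous evolutionary algorithm. *Universitatis Iagellonicae Acta Mathematica*, **45**, 197–206.

[7] Tarłowski, D., 2011, Sufficient conditions for the convergence of non-autonomous stochastic search for a global minimum. *Universitatis Iagellonicae Acta Mathematica*, **49**, 73–83.

[8] Tarłowski, D., 2014, Nonautonomous stochastic search for global minimum in continuous optimization. *Journal of Mathematical Analysis and Applications*, **412**, 631–645.
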